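# Convergence Speed of Improved Dual Decomposition for DSL Dynamic Spectrum Management with a Nonsmooth Dual Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic spectrum management (DSM) for digital subscriber lines (DSL) is usually carried out by dual decomposition. An improved version updates the Lagrange multipliers with Nesterov's optimal gradient scheme. Its $O(1/\epsilon)$ iteration bound requires a smooth dual function. With discrete transmit powers or strong symmetric crosstalkers the dual function has kinks that no prox-term removes, and existing theory gives only $O(1/\epsilon^2)$. We determine the speed of the scheme, without projections, on a class of smooth-plus-polyhedral functions that covers both situations. The worst case over this class is exactly $\Theta(\epsilon^{-4/3})$ iterations, and a single kink in nine dimensions attains it. Under strict complementarity it is exactly $\Theta(1/\epsilon)$. Symmetric crosstalkers satisfy this condition, so their kink costs nothing in the order of convergence. The upper bounds rest on a finite gain property of second-order sigma-delta loops with an arbitrary finite vector codebook.

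## I. Introduction

Crosstalk between the lines of a cable bundle limits the data rates of DSL networks. DSM counters it by choosing the transmit spectra of all lines jointly. The central problem, constrained weighted rate sum maximization (cWRS), is NP-hard [1]. It is usually approached through its Lagrange dual, which splits over the tones [2], [3].

Tsiaflakis, Necoara, Suykens and Moonen [4] replaced the subgradient update of the multipliers by the optimal gradient scheme of [5], [6]. They proved an $O(1/\epsilon)$ bound for convex approximations of cWRS, and also ran the scheme on cWRS itself. There, when several strong symmetric crosstalkers compete for the same tones, the one with the smallest multiplier takes them all. The dual function then has a kink at its minimizer. For this case [4, Sec. V] predicts a speed worse than $O(1/\epsilon)$, yet in the corresponding experiment the multipliers converge in 150 iterations. We ask how much such a kink really costs.

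To our knowledge, the best available bound for this scheme treats a subgradient as an inexact gradient, following Devolder, Glineur and Nesterov [7] (see also [8]). With stepsize $h$, the error after $T$ iterations is then $O(1/(hT^2)+hT)$, which gives $O(1/\epsilon^2)$. Better bounds for subgradient steps with momentum are known when the objective is approximately smooth [9]. The continuous-time limit tolerates kinks [10], but has no discretization error. Other algorithms are faster on piecewise smooth functions, by using a proximal map [11] or by solving subproblems over a bundle of cuts [12], [13]. We study the plain scheme, which uses one subgradient per iteration and does not know where the kinks are.

In this paper we prove three results.

1. The accelerated bound $O(1/(hT^2))$ holds up to $T\asymp h^{-4/5}$, whereas [7] gives $T\asymp h^{-2/3}$. Hence $O(\epsilon^{-4/3})$ iterations suffice (Theorem 1).
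2. Under strict complementarity, and in particular for symmetric crosstalkers, it holds up to $T\asymp h^{-1}$. Hence $O(1/\epsilon)$ iterations suffice (Theorem 2).
3. Both exponents are sharp (Theorem 3 and the remark after it).

The main tool is Lemma 4. In one dimension its recursion is the double-loop sigma-delta modulator, whose stability is classical [14], [15]. Its first-order relatives are the perceptron cycling theorem [16] and the perturbation bound for polyhedral gradient flows in [17]. For the lower bound we prescribe the iterates and then interpolate a function through them, a device familiar from [18].

Sections II and III describe the model and the algorithm. Section IV proves the general bound, Section V treats symmetric crosstalkers, and Section VI constructs worst-case examples.

## II. System Model

There are $N$ users and $K$ tones. The power vector $s_k=(s_k^1,\dots,s_k^N)$ on tone $k$ lies in a compact set $\mathcal S_k\subset\mathbb R_+^N$, which encodes the spectral masks and any further restriction of the search. With crosstalk treated as noise, the weighted rate on tone $k$ is

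$$r_k(s_k)=f_s\sum_n w_n\log_2\Big(1+\frac{G_k^{n,n}s_k^n}{\Gamma\big(\sum_{m\ne n}G_k^{n,m}s_k^m+\sigma_k^n\big)}\Big).\tag{1}$$

Here $G_k^{n,m}$ are power gains, $\sigma_k^n$ noise powers, $w_n$ weights, $\Gamma$ the SNR gap and $f_s$ the symbol rate. A quadratic prox-term as in [4] may be absorbed into $r_k$, but we do not need one.

## III. Dynamic Spectrum Management

### A. Dynamic spectrum management problem

The cWRS problem and its dual function are

$$\max_{s_k\in\mathcal S_k}\ \sum_k r_k(s_k)\quad\text{s.t.}\quad\sum_k s_k\le P^{\rm tot},\tag{2}$$

$$g(\lambda)=\langle\lambda,P^{\rm tot}\rangle+\sum_k\max_{s_k\in\mathcal S_k}\big(r_k(s_k)-\langle\lambda,s_k\rangle\big).\tag{3}$$

If $s_k^i$ solves the per-tone problem at $\lambda^i$, then $\nabla_i=P^{\rm tot}-\sum_k s_k^i$ is a subgradient of $g$ at $\lambda^i$.

### B. Improved dual decomposition algorithm

Starting from $v^0=\lambda^0$, we iterate

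$$v^{i+1}=v^i-\tfrac{i+1}{2}h\nabla_i,\qquad \lambda^{i+1}=\tfrac{i+1}{i+3}(\lambda^i-h\nabla_i)+\tfrac{2}{i+3}v^{i+1}.\tag{4}$$

For $\lambda^0=0$ and $h=1/L_c$, this is Algorithm 3 of [4] with the projections $[\cdot]^+$ omitted. We therefore minimize $g$ over $\mathbb R^N$. The optimal value is unchanged if the dual problem has a solution with positive entries. It is also unchanged if we add a zero-rate tone on which each user $n$ may spend $0$ or $P^{n,\rm tot}$.

Put $\Delta_i=\lambda^{i+1}-\lambda^i$. Rearranging (4), and then taking differences, gives

$$2v^{i+1}=2\lambda^{i+1}+(i+1)(\Delta_i+h\nabla_i),\tag{5}$$

$$(i+3)\Delta_i=i\Delta_{i-1}-h\big(2(i+1)\nabla_i-i\nabla_{i-1}\big).\tag{6}$$

### C. Structure of the dual function

**Definition 1.** A function $g$ is *admissible* with data $(\mathcal A,L,M)$ if

$$g=\varphi+\psi\circ p,\qquad p=\max_{a\in\mathcal A}\ell_a,\qquad \ell_a(\lambda)=\langle a,\lambda\rangle+c_a,\tag{7}$$

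where:

- $\mathcal A\subset\mathbb R^N$ is a finite set of slopes, and the offsets $c_a$ are arbitrary;
- $\varphi$ and $\psi$ are convex with $L$-Lipschitz derivatives, and $\psi$ is nondecreasing;
- $g$ has a minimizer $\lambda^*$, with value $g^*$, such that $\psi'(p(\lambda^*))\le M$.

We assume that $\nabla_i=\nabla\varphi(\lambda^i)+\gamma_ia_i$, where $\gamma_i=\psi'(p(\lambda^i))$ and $a_i$ is any slope *active* at $\lambda^i$, meaning $\ell_{a_i}(\lambda^i)=p(\lambda^i)$. We write $W=\operatorname{span}(\mathcal A-\mathcal A)$, and $P_W$ for the orthogonal projection onto $W$.

Two DSM settings are of this form.

*Discrete powers.* If all $\mathcal S_k$ are finite, as in optimal spectrum balancing [2], then $g$ is polyhedral for every channel, with or without the zero-rate tone. Take $\varphi=0$ and $\psi(t)=t$.

*Strong symmetric crosstalkers.* Let $\mathcal G$ be a group of at least two users whose permutations leave (2) invariant. Suppose that every tone is of one of two types. On a *shared* tone, $\mathcal S_k$ is a box and $r_k$ is strongly concave, as it is for weak crosstalk. On a *contested* tone, at most one user transmits, and that user belongs to $\mathcal G$. Its rate $\tilde r_k(s)$ is strongly concave on $[0,s_k^{\rm mask}]$. Then $\varphi$ collects the linear term and the shared tones, while

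$$p(\lambda)=\max_{n\in\mathcal G}(-\lambda_n),\qquad\psi(t)=\sum_{k\ \rm contested}\ \max_{0\le s\le s_k^{\rm mask}}\big(\tilde r_k(s)+ts\big).$$

Ties are broken in the same way on all contested tones, so the interleaving procedure of [4] is not used.

## IV. Convergence Speed for a Nonsmooth Dual Function

Over a short window, (6) describes a particle in the polyhedral potential $p$ under a nearly constant external force. A slow crossing of a kink can create energy, while a fast crossing destroys energy. We first show that the net gain is bounded, however many crossings occur.

### A. A finite gain property

In this subsection, implied constants depend only on $\mathcal A$. A statement $x\le O(U)$ is a one-sided bound.

**Definition 2.** A *run* is a sequence $(y_i,d_i,a_i)$, indexed by a finite integer interval, in which $a_i$ is active at $y_i$ and

$$y_{i+1}=y_i+d_i,\qquad d_{i+1}=d_i-(2a_{i+1}-a_i)-F-\xi_i.\tag{8}$$

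Here $F$ is an arbitrary constant vector. To each *link* $(i,i+1)$ we attach

$$\nu_i=\langle a_{i+1}-a_i,d_i\rangle,\qquad\beta_i=\ell_{a_i}(y_i)-\ell_{a_{i+1}}(y_i),\qquad e_i=\tfrac34\|a_{i+1}-a_i\|^2-\beta_i-\tfrac12\nu_i .$$

We also put $b_i=a_i+F$, $\ \Xi=\sum\|\xi_i\|$ and $U=1+\Xi+\max\nu_i$.

Activity gives $0\le\beta_i\le\nu_i$. Summing (8) gives

$$d_j-d_i=-\sum_{i<l\le j}b_l+O(1+\Xi).\tag{9}$$

**Lemma 1.** The energy $H_i=p(y_i)+\langle F,y_i\rangle+\frac12\|d_i\|^2+\frac12\langle b_i,d_i\rangle-\frac14\|b_i\|^2$ satisfies

$$H_{i+1}-H_i=e_i-\big\langle\xi_i,\ d_{i+1}+\tfrac12(b_{i+1}+\xi_i)\big\rangle.\tag{10}$$

*Proof.* The first two terms of $H_i$ together increase by $\langle b_{i+1},d_i\rangle-\beta_i$. Substitute $d_{i+1}+\xi_i=d_i-2b_{i+1}+b_i$ in the remaining terms and expand. ∎

Call an interval of a run *$C$-straight* if, on that interval, $d_i$ is within $CU$ of an affine function of $i$.

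**Lemma 2.** If two adjacent intervals with a common endpoint are $C$-straight, then their union is $C'$-straight, where $C'$ depends only on $C$ and $\mathcal A$.

*Proof.* Constants may depend on $C$. Let the common endpoint be $0$, and let the shorter interval have $n\ge1$ links. Write $d_i=d_0-i\alpha_\pm+O(U)$ for $\pm i\ge0$. It suffices to prove $\|\alpha_+-\alpha_-\|=O(U/n)$, because the affine function of the longer interval then serves for both.

If $n$ is bounded, this follows from $\alpha_\pm=F+O(U)$. So let $n$ be large, and work on $[-n,n]$. For $a,a'\in\mathcal A$ and $0\le\pm i\le n$, summation gives

$$(\ell_a-\ell_{a'})(y_i)=(\ell_a-\ell_{a'})(y_0)+i\langle a-a',d_0\rangle-\tfrac{i(i-1)}2\langle a-a',\alpha_\pm\rangle+O(Un).\tag{11}$$

*Step 1: a dominant slope on each side.* Among the slopes used on $[0,n]$, let $a^+$ minimize $\langle a,\alpha_+\rangle$. Put $Q_i=\langle a_i-a^+,d_i\rangle$. If $t<t'$ and $a_{t'}=a_{t+1}$, then

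$$Q_{t'}-Q_t=\nu_t+\langle a_{t'}-a^+,d_{t'}-d_t\rangle\le O(U).$$

Given $0\le i<j\le n$, jump repeatedly from $t$ to the last index $t'\le j$ at which $a_{t+1}$ is used. Starting from $i$, this reaches $j$ in at most $|\mathcal A|$ jumps. Hence $Q_j\le Q_i+O(U)$.

At an index where $a^+$ is used, both $Q_i$ and the nonnegative gap $(p-\ell_{a^+})(y_i)$ vanish. Thus $Q_i\ge-O(U)$ up to that index and $Q_i\le O(U)$ from it on. The gap has increments $Q_i+\nu_i-\beta_i$, so it is $O(Un)$ on all of $[0,n]$.

The same argument gives a slope $a^-$ for $[-n,0]$. At $i=0$ we obtain $\langle a_0-a^+,d_0\rangle\ge-O(U)$ and $\langle a_0-a^-,d_0\rangle\le O(U)$. Therefore $\langle a^+-a^-,d_0\rangle\le O(U)$.

*Step 2: the slopes that carry the force.* Place $5\cdot2^{|\mathcal A|}$ disjoint intervals of equal length $\Omega(n)$ in $(0,n]$. Five of them use the same set of slopes, say $\mathcal A_+$. Applying (9) to one of them gives

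$$\alpha_+=F+\bar a_++O(U/n),\qquad\bar a_+\in\operatorname{conv}\mathcal A_+ .$$

Each $a\in\mathcal A_+$ is used at three indices that are $\Omega(n)$ apart. At these indices $\ell_a-\ell_{a^+}=O(Un)$. Lagrange interpolation in (11) now gives $\langle a-a^+,d_0\rangle=O(U)$, and $p-\ell_a=O(Un)$ on all of $[0,n]$. Define $\mathcal A_-$ and $\bar a_-$ likewise.

*Step 3: comparison.* Let $a\in\mathcal A_+$ and $a'\in\mathcal A_-$. By Steps 1 and 2, $\langle a-a',d_0\rangle\le O(U)$. Moreover, $\ell_a-\ell_{a'}$ is at least $-O(Un)$ on $[0,n]$ and at most $O(Un)$ on $[-n,0]$. Taking $i=n$ and $i=-n$ in (11) yields

$$\langle a-a',\alpha_+\rangle\le O(U/n),\qquad\langle a-a',\alpha_-\rangle\ge-O(U/n).$$

So $x=\bar a_+-\bar a_-$ satisfies $\langle a-a',x\rangle\le O(U/n)$ for all such pairs.

The vector $x$ lies in the cone generated by these differences $a-a'$. By Carathéodory's theorem it is a nonnegative combination of linearly independent ones, so the coefficients sum to $O(\|x\|)$. Hence $\|x\|^2\le O(U/n)\|x\|$, as required. ∎

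For $|\mathcal A|\ge2$, cut a run greedily into *rounds*. Each round starts at the last index of the previous round and ends as soon as it has used every slope. What remains is the *tail*, which misses a slope. Put $r=2^{|\mathcal A|^2}+1$.

**Lemma 3.** (i) Every run is $O(1)$-straight. (ii) In the middle one of any $2r+1$ consecutive rounds, $\|P_Wd_i\|=O(U)$, with $U$ computed from those rounds alone.

*Proof.* The component of $d_i$ orthogonal to $W$ is affine up to $\Xi$. This settles $|\mathcal A|=1$, and we use induction on $|\mathcal A|$. The tail, and any round without its last link, are runs for a proper subset of $\mathcal A$. They are therefore straight. A single link is straight too. By Lemma 2, so is any bounded number of consecutive rounds.

The pairs $\{a_i,a_{i+1}\}$ in a round form a connected graph on $\mathcal A$. Among the first $r$ of the given rounds, two have the same graph. For each of its edges $\{a,a'\}$, we have $|\langle a-a',d_i\rangle|\le U$ at some link of each of these two rounds. By straightness this quantity is $O(U)$ between them. The edges span $W$, so $P_Wd_i=O(U)$ at some index in the first $r$ rounds. The same holds in the last $r$ rounds, and straightness gives (ii).

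By (ii), the run without its tail and its first and last $r$ rounds is straight. At most $2r+1$ applications of Lemma 2 give (i). ∎

**Lemma 4 (finite gain).** Every run satisfies $\sum e_i\le O(1+\Xi)-\frac12\max\nu_i$.

*Proof.* Each link has $e_i\le O(1)-\nu_i/2$. By cutting at the link with the largest $\nu_i$, it suffices to prove $\sum e_i\le O(1+\Xi)$. By cutting at no more than $\Xi/\delta$ further links, we may assume $\Xi\le\delta$, where $\delta=\delta(\mathcal A)\le1$ is chosen below.

We use induction on $|\mathcal A|$, the case $|\mathcal A|=1$ being trivial. Project all vectors onto $W$, which changes neither activity nor $e_i$.

*Step 1: quiet rounds.* By induction, there is $C_1\ge1$ such that $\sum e_i\le C_1-\frac12\max\nu_i$ on every subinterval of a round or of the tail. Call a round *loud* if its largest $\nu_i$ exceeds $4(2r+1)C_1$. Call it *quiet* if it is the middle one of $2r+1$ consecutive rounds, none of which is loud.

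Consider a maximal string of non-quiet rounds. If it contains $l$ loud rounds, it has at most $2r+(2r+1)l$ rounds. So, with $\bar\nu$ its largest $\nu_i$,

$$\sum_{\rm string}e_i\le O(1)-\bar\nu/4.\tag{12}$$

If no round is quiet we are done. On a quiet round, Lemma 3(ii) gives $d_i=O(1)$. Consequently $F=O(1)$, sums of $b_i$ over its subintervals are $O(1)$, and $H_i=f(y_i)+O(1)$, where $f=p+\langle F,\cdot\rangle$.

*Step 2: quiet rounds have the same energy.* In each quiet round, mark an index that minimizes $f(y_i)$. We claim that the values of $f$ at any two marked indices differ by $O(1)$.

Take two quiet rounds $J,J'$, in either order, with $n$ and $n'$ indices. On $J$ every slope is used and $y_i$ moves by $O(n)$. So all differences $\ell_a-\ell_{a'}$ are $O(n)$ there. Call a point of $W$ a *vertex* if it is the unique solution of a system of equations $\ell_a=\ell_{a'}$. By Cramer's rule, every vertex is within $O(n)$ of the points of $J$, and within $O(n')$ of those of $J'$.

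Let $y$ be the marked point of $J'$, with active slope $a$. The polyhedron $\{\ell_a=p\}\subset W$ contains no line. Hence $y=z+x$, where $z$ is a convex combination of vertices and $\langle a-a',x\rangle\ge0$ for all $a'\in\mathcal A$. Since $\|x\|=O(n')$,

$$f(y)-f(z)=\langle a+F,x\rangle\ge\frac1{n'}\sum_{i\in J'}\langle b_i,x\rangle\ge-O(1).$$

On $J$, convexity and summation by parts give

$$\sum_{i\in J}\big(f(y_i)-f(z)\big)\le\sum_{i\in J}\langle b_i,y_i-z\rangle=O(n).$$

Thus $\min_Jf\le f(z)+O(1)\le f(y)+O(1)$, which proves the claim.

*Step 3: conclusion.* Take two consecutive marked indices, and let $\bar\nu$ belong to the string between them. Lemma 3(ii) gives $d_i=O(1+\bar\nu)$ on this stretch. By (10) and Step 2, the sum of $e_i$ over the stretch is at least $-O(1)-C_2\delta\bar\nu$, with $C_2$ independent of $\delta$. By (12) it is at most $O(1)-\bar\nu/4$. For $\delta\le1/(8C_2)$ this forces $\bar\nu=O(1)$.

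So $d_i=O(1)$ from the first marked index to the last. By (10) and Step 2, the sum of $e_i$ over this whole range is $O(1)$. The two outer strings, two partial rounds and the tail add at most $O(1)$. ∎

### B. The convergence bound

Let $g$ be admissible and $\|\lambda^0-\lambda^*\|\le R$, with $R>0$. Constants now depend only on $\mathcal A,L,M,R$. Put $A_i=(i+1)(i+2)/4$, and define

$$D_i=g^*-g(\lambda^i)+\langle\nabla_i,\lambda^i-\lambda^*\rangle\ge0,\qquad B_i=g(\lambda^i)-g(\lambda^{i+1})+\langle\nabla_{i+1},\Delta_i\rangle\ge0,$$

$$E_i=A_i\big(g(\lambda^i)-g^*\big)+\frac{\|v^{i+1}-\lambda^*\|^2}{2h}+\sum_{j\le i}\frac{j+1}2D_j,$$

$$\pi_i=\tfrac34h\|\nabla_{i+1}-\nabla_i\|^2-B_i-\tfrac12\langle\nabla_{i+1}-\nabla_i,\Delta_i\rangle .$$

The quantity $E_i$ is the usual potential for Nesterov's scheme, and $\pi_i$ is the counterpart of $e_i$. Direct expansion gives $E_0=\|\lambda^0-\lambda^*\|^2/(2h)+h\|\nabla_0\|^2/8$.

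**Lemma 5.** Let $T\ge1$, let $hT$ be sufficiently small, and suppose that $E_i\le R^2/h$ for all $i<T$. Then $\nabla_i=O(1)$ and $\Delta_i=O(1/(i+1))$ for $i\le T$, and

$$E_T\le\frac{R^2}{2h}+\sum_{i<T}A_i\pi_i+O(T).\tag{13}$$

Moreover, for $m\ge h^{-1/2}$, every window of $n$ links in $[m,2m]\cap[0,T]$ satisfies $\sum\pi_i\le O\big(h(1+n^2/m)\big)$.

*Proof.* The hypothesis gives $\|v^i-\lambda^*\|\le2R$ for $i\le T$. By (4) and induction, $\|\lambda^i-\lambda^*\|\le2R+O(ih)\le3R$ and $\nabla_i=O(1)$ for $i\le T$. Then $v^{T+1}-\lambda^*=O(1)$ as well, and (5) gives the bound on $\Delta_i$. By (6),

$$\Delta_{i+1}-\Delta_i=-h(2\nabla_{i+1}-\nabla_i)-\frac{3\Delta_i}{i+4}+O\Big(\frac h{i+1}\Big).\tag{14}$$

Expanding $\|v^{i+2}-\lambda^*\|^2$ and inserting (5) gives the identity

$$E_{i+1}-E_i=A_i\Big[\tfrac h2\|\nabla_{i+1}\|^2-h\langle\nabla_{i+1},\nabla_i\rangle-B_i\Big]+\tfrac{h(i+2)}8\|\nabla_{i+1}\|^2 .$$

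Put $V_i=\frac12\langle\nabla_i,\Delta_i\rangle+\frac34h\|\nabla_i\|^2=O(1/(i+1))$. By (14), the bracket equals $\pi_i+V_{i+1}-V_i+O((i+1)^{-2})$. Summation by parts proves (13).

For the last claim, put $F_i=\nabla\varphi(\lambda^i)+3\Delta_i/(h(i+4))$. For $i\ge h^{-1/2}$, (14) gives $\Delta_{i+1}-\Delta_i=O(h)$. So on $[m,2m]$ both $F_i$ and $\gamma_i$ change by $O(1/m)$ per link, and

$$\Delta_{i+1}-\Delta_i=-h(2\gamma_{i+1}a_{i+1}-\gamma_ia_i+F_i)+O(h/m).\tag{15}$$

Let $\gamma$ be the least $\gamma_i$ in the window. Then $\nabla_{i+1}-\nabla_i=\gamma(a_{i+1}-a_i)+O(n/m)$, which settles the case $\gamma=0$.

If $\gamma>0$, divide the offsets $c_a$ by $h\gamma$. By (15), the points $y_i=\lambda^i/(h\gamma)$ form a run, the *frozen run*, with $\Xi=O(n^2/(m\gamma))$. Convexity of $\varphi$ and $\psi$ gives

$$B_i\ge h\gamma^2\beta_i,\qquad\langle\nabla_{i+1}-\nabla_i,\Delta_i\rangle-B_i\ge h\gamma^2(\nu_i-\beta_i).$$

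Together with Lemma 4, this yields

$$\sum\pi_i\le h\gamma^2\sum e_i+O(hn^2/m),\qquad\gamma^2\sum e_i\le O(1+n^2/m)-\tfrac12\gamma^2\max\nu_i,\tag{16}$$

and the claim follows. ∎

**Theorem 1.** There is $c=c(\mathcal A,L,M,R)>0$ such that, whenever $1\le T\le c\,h^{-4/5}$, we have $E_T\le R^2/h$. In particular,

$$g(\lambda^T)-g^*\le\epsilon_T:=\frac{4R^2}{h(T+1)(T+2)}.\tag{17}$$

A stepsize of order $\epsilon^{5/3}$ therefore gives accuracy $\epsilon$ in $O(\epsilon^{-4/3})$ iterations.

*Proof.* If $c$ is small, then $h$ and $hT$ are small and $E_0\le R^2/h$. We use induction on $T$.

Since $\pi_i\le O(h)$, the indices $i<h^{-1/2}$ contribute at most $O(h^{-1/2})$ to (13). Split the other indices into dyadic ranges $[m,2m]$. Any subinterval of such a range consists of $O(\sqrt m)$ windows with at most $\sqrt m$ links each. So its sum of $\pi_i$ is at most $O(h\sqrt m)$, by Lemma 5. Since $A_i$ increases, Abel summation bounds the contribution of the range by $O(hm^{5/2})$. Hence

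$$E_T\le\frac{R^2}{2h}+O\big(h^{-1/2}+T+hT^{5/2}\big),$$

which is at most $R^2/h$ for small $c$. ∎

**Remark (primal recovery).** Time-share the spectra $s^0,\dots,s^T$ with weights $(i+1)/(2A_T)$. The average subgradient is $(\lambda^0-v^{T+1})/(hA_T)$, so the average powers are within $3\epsilon_T/R$ of the budgets. Also $D_i=g^*-\sum_kr_k(s_k^i)-\langle\nabla_i,\lambda^*\rangle$. The bound on $E_T$ therefore shows that the average weighted rate is at least $g^*-(1+3\|\lambda^*\|/R)\epsilon_T$. No enumeration of tied per-tone solutions is needed.

## V. Strong Symmetric Crosstalkers

**Definition 3.** An admissible $g$ with $|\mathcal A|\ge2$ satisfies *strict complementarity* with margin $\rho>0$ if all slopes are active at $\lambda^*$ and $\partial g(\lambda^*)$ contains $\{u\in W:\|u\|\le\rho\}$.

For symmetric crosstalkers, average a minimizer over the permutations of $\mathcal G$. This gives a symmetric minimizer $\lambda^*$, at which all slopes are active. Its subdifferential $\nabla\varphi(\lambda^*)+\gamma^*\operatorname{conv}\mathcal A$, with $\gamma^*=\psi'(p(\lambda^*))$, is permutation invariant and contains $0$. So it is a regular simplex in $W$ centred at $0$. Definition 3 thus holds with

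$$\rho=\frac{\gamma^*}{\sqrt{|\mathcal G|(|\mathcal G|-1)}}.$$

Here $\gamma^*$ is the total power on the contested tones. The margin is therefore positive whenever those tones are used.

**Theorem 2.** Under strict complementarity, the bound $E_T\le R^2/h$, and hence (17), holds for $1\le T\le c/h$, where $c=c(\mathcal A,L,M,R,\rho)>0$. A stepsize of order $\epsilon$ therefore gives accuracy $\epsilon$ in $O(1/\epsilon)$ iterations.

*Proof.* Constants may now depend on $\rho$. We use the same induction. It suffices to find $C_0\ge1$ such that

$$\sum\pi_i\le O(1/m)\quad\text{on every subinterval of }[m,2m]\cap[0,T],\qquad m\ge C_0h^{-1/2}.\tag{18}$$

Indeed, (13) then gives $E_T\le R^2/(2h)+O(C_0^3h^{-1/2}+T)\le R^2/h$ for small $c$.

*Step 1: a restoring force.* The set $\partial g(\lambda^*)$ lies in $W$, and

$$\langle\nabla\varphi(\lambda^*)+\gamma^*a_i,\lambda^i-\lambda^*\rangle=\max_{u\in\partial g(\lambda^*)}\langle u,\lambda^i-\lambda^*\rangle\ge\rho\|P_W(\lambda^i-\lambda^*)\|.$$

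By smoothness and convexity of $\varphi$ and $\psi$, the gap $g(\lambda^i)-g^*$ exceeds the left side by at least

$$\frac{\|\nabla\varphi(\lambda^i)-\nabla\varphi(\lambda^*)\|^2+(\gamma_i-\gamma^*)^2}{2L}.$$

The gap is $O(1/(hm^2))$, by induction for $i<T$ and by the bound on $\Delta_{T-1}$ for $i=T$. So $F_i-\nabla\varphi(\lambda^*)$ and $\gamma_i-\gamma^*$ are $O(1/C_0)$. Put

$$x_i=P_W(\lambda^i-\lambda^*)/h,\qquad\hat b_i=P_W(\gamma_ia_i+F_i),\qquad Z_i=\|x_i\|^{1/2}+\|x_{i+1}-x_i\|.$$

Since $\gamma^*\ge2\rho/\operatorname{diam}\mathcal A$, for large $C_0$ the numbers $\gamma_i$ are bounded away from zero. Moreover,

$$\langle\hat b_i,x_i\rangle\ge\tfrac\rho2\|x_i\|,\qquad Z_i=O\big(1/(hm)\big).\tag{19}$$

*Step 2: a large state forces a fast crossing.* Fix $t_*$ with $\rho t_*^2/4>1+t_*$. Let $Z=Z_i$, and take the window of $n=\lceil t_*Z\rceil$ links starting at $i$. We claim that, for some constant $\eta>0$, its frozen run has $\max\nu\ge\eta Z$ whenever $Z\ge1/\eta$ and $n^2/m\le\eta Z$.

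Otherwise there is a sequence of instances and windows with $Z\to\infty$ and $U/Z\to0$. By Lemma 3(i), along a subsequence, $x_{i+\lfloor tZ\rfloor}/Z^2$ converges uniformly on $[0,t_*]$, together with its rescaled velocity, to a parabola

$$X(t)=X_0+tX_1-\tfrac12t^2\alpha,\qquad\|X_0\|^{1/2}+\|X_1\|=1.$$

By (15), $\hat b_{i+\lfloor tZ\rfloor}$ converges weakly to $\alpha$. So (19) gives $\langle\alpha,X(t)\rangle\ge\frac\rho2\|X(t)\|$ on $[0,t_*]$. As $X\not\equiv0$, we get $\|\alpha\|\ge\rho/2$. But then $\langle\alpha,X(t_*)\rangle\le\|\alpha\|(1+t_*-\rho t_*^2/4)<0$, a contradiction.

By (19), $n^2/m=O(Z/C_0^2)$ for $Z\ge1$. Hence, by (16), we can fix $C_0$ and $Z_0$ such that every such window with $Z\ge Z_0$ satisfies

$$\gamma^2\sum e_i\le-1,\qquad\sum\pi_i\le0.\tag{20}$$

*Step 3: telescoping.* Traverse the subinterval in (18) from the left. If $Z_i\ge Z_0$, take the window of Step 2, and otherwise take a single link. A final incomplete window contributes at most $O(hZ_i)=O(1/m)$. By (20), the windows before the first single link contribute at most $0$.

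For the remaining windows, consider

$$\hat H_i=\langle\hat b_i,x_i\rangle+\tfrac12\|x_{i+1}-x_i\|^2+\tfrac12\langle\hat b_i,x_{i+1}-x_i\rangle-\tfrac14\|\hat b_i\|^2 .$$

By (19), $\hat H_i$ is bounded below, and an upper bound on $\hat H_i$ bounds $Z_i$. A window that starts with bounded $Z_i$ has bounded length and bounded states. By Lemma 1, applied to the projection of its frozen run onto $W$, the increment of $\hat H$ over it is $\gamma^2\sum e_i+O(1/m)$.

After a single link, $\hat H$ is at most some constant $H^*$. A longer window that starts with $\hat H\le H^*$ decreases $\hat H$, by (20), because $m$ is large when $c$ is small. So $\hat H\le H^*$ at all subsequent window endpoints. By (16), the sum of $\pi_i$ over these windows telescopes to at most $O(h)$, which is $O(1/m)$. This proves (18). ∎

## VI. Worst-Case Examples

**Theorem 3.** Let $N=9$, $p(\lambda)=\max(\lambda_1,0)$ and $\psi(t)=t$. There is $c>0$ with the following property. For every sufficiently small $\epsilon$ and every stepsize $h\in(0,1]$, there are a convex $\varphi$ with $1$-Lipschitz gradient and a starting point with $\|\lambda^0-\lambda^*\|\le1$ such that

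$$g(\lambda^i)-g^*\ge c\,\epsilon\qquad\text{for all }0\le i\le\epsilon^{-4/3}.$$

### A. Pumping energy from one kink

We make the iterates bounce slowly on the kink, and let $\varphi$ transfer the energy gained to other coordinates. Two classical facts are needed.

*Whitney extension* (see [19]). There is $\eta_0>0$ such that the following holds in any eight-dimensional Euclidean space. Suppose that finitely many points $\lambda^i$, numbers $\theta_i$ and vectors $u_i$ satisfy, for all $i,j$,

$$\|u_i-u_j\|\le\eta_0\|\lambda^i-\lambda^j\|,\qquad|\theta_j-\theta_i-\langle u_i,\lambda^j-\lambda^i\rangle|\le\eta_0\|\lambda^i-\lambda^j\|^2.\tag{21}$$

Then some function $\theta$ with $\frac12$-Lipschitz gradient has $\theta(\lambda^i)=\theta_i$ and $\nabla\theta(\lambda^i)=u_i$.

*Bad approximability* [20, Ch. II]. There is $c>0$ such that, for every integer $q\ge1$, at least one of $2^{1/3}q$ and $4^{1/3}q$ has distance at least $cq^{-1/2}$ from $\mathbb Z$. With $(\omega_1,\omega_2,\omega_3)=(1,2^{1/3},4^{1/3})$, rounding $t/2\pi$ to an integer gives

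$$\max_l|e^{\mathrm i\omega_lt}-1|\ge c't^{-1/2}\qquad(t\ge1).\tag{22}$$

**Lemma 6.** There are constants $B,t_2,c>0$ such that the following holds for all small $\tau>0$. There is a convex $\varphi$ on $\mathbb R^8$ with $4$-Lipschitz gradient such that (4), applied to $g_\tau=\varphi+\tau^{-1}\max(\lambda_1,0)$ with $h=\tau^2$ and a suitable start within $2B$ of the minimizer, satisfies

$$g_\tau(\lambda^i)-g_\tau^*\ge c\,(i\tau)^{4/3}\qquad\text{for }t_2\le i\tau\le\tau^{-3/5}.$$

*Proof.* Write $\lambda=(x,z,w)\in\mathbb R\times\mathbb C^3\times\mathbb R$, and translate the kink to $x=\tau/8$. Call $t=i\tau$ the time of index $i$. We construct $\varphi=q+\theta$, where

$$q=\tfrac12\Big(x^2+\sum_l\omega_l^2|z_l|^2+\omega_0^2w^2\Big).$$

Take a large constant $\mu$, and put $\alpha=\mu^{-2/3}$ and $t_0=\mu^3$. The constants $t_1,\omega_0,B$ are chosen afterwards, and $\tau$ is small in terms of all of them. Implied constants are absolute unless marked $O_\mu$.

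Let $X_i$ be any sequence that vanishes for $i\le3$, and write $\delta X_i=X_{i+1}-X_i$. Substitution shows that (4) is solved by $v^i=X_i+\frac{i+1}2\delta X_i$ and

$$\lambda^i=X_i+\frac{2(i+1)}{i+2}\delta X_i+\frac{2X_i}{(i+1)(i+2)},\qquad\nabla_i=-\frac{(i+2)\delta X_{i+1}-(i-1)\delta X_i}{\tau^2(i+1)}.\tag{23}$$

We use (23) for the coordinates $z$ and $x$.

*Step 1: a growing spiral.* For $z$, take $X_i=\zeta(i\tau)$ with $\zeta(t)=\varrho(t)(e^{\mathrm i\omega_lt})_{l=1}^3$. Here $\varrho$ is smooth, vanishes on $[0,1]$, and equals $\alpha t^{2/3}$ for $t\ge2$.

For $t\ge t_0$, Taylor expansion in (23) gives $z_i=\zeta$ and $\nabla_i^z=-\zeta''-3\zeta'/t$ up to errors which, together with their $t$-derivatives, are $O(\tau\alpha t^{2/3})$. Since $\tau t\le1$, the residual $u_i^z=\nabla^z_i-\nabla_zq(\lambda^i)$ and its $t$-derivative are $O(\alpha t^{-1/3})$.

For indices $i,j$ with times $t_0\le s<t$, we have

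$$\|z_i-z_j\|\ge c\,\alpha\min\{t^{2/3}(t-s),\ t^{1/3}\}.\tag{24}$$

For $t-s\le1$ this follows from the rotation of the first component. For $1\le t-s\le t^{2/3}$ it follows from (22), and for $t-s\ge t^{2/3}$ from the growth of $\varrho$.

*Step 2: bounces.* For $x$, let $X_i=0$ before time $t_0$. Cover the remaining indices by consecutive slots. A slot starting at time $t$ has $2n$ links, where $n=\lceil\mu t^{-1/3}/\tau\rceil$. If $j$ is its centre, then $n\ge\tau^{-4/5}$, $n\tau=O(1)$ and $n/j=O(\mu^{-3})$. On this slot put

$$Y_i=\frac{\tau j}2\Big(1-\frac{j(j-1)}{i(i-1)}\Big),\qquad X_i=\kappa\Big(\frac{i-j}n\Big)\min\{\vartheta Y_i,(\vartheta-1)Y_i\}.$$

Here $\kappa\ge0$ is a fixed smooth function, equal to $1$ near $0$ and supported in $(-\frac12,\frac12)$. The parameter $\vartheta\in\{\frac14,\frac34\}$ is chosen below.

The sequence $Y_i$ gives $\nabla_i=0$ in (23). It also satisfies $Y_j=0$, $Y_{j+1}=\tau j/(j+1)$ and $\delta Y_i=\tau(1+O(n/j))$. Consequently $\nabla^x_{j-1}=1/\tau$, and $\nabla^x_i=0$ at the other indices near the centre.

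We have $X_i\le0$, and $\delta^2X_i=O(\tau/n)$ for $i\ne j-1$. By (23), $x_i=X_{i+2}-\delta^2X_i+O(\tau/j)$. So $x_{j-1}=\vartheta\tau+o(\tau)>\tau/8$, while $x_i<\tau/8$ for all other $i$ in the slot. The kink thus supplies exactly the impulse $1/\tau$ at $i=j-1$.

The residual $u_i^x=\nabla_i^x-\tau^{-1}\mathbf 1_{i=j-1}-x_i$ is $O(1/(n\tau))$, with increments $O(1/(n^2\tau))$. Before time $t_0$ it is zero. With $u_i=(u_i^x,u_i^z,0)$ we obtain, for $t\ge t_0$,

$$\|u_i\|=O(t^{1/3}/\mu),\qquad\|u_{i+1}-u_i\|=O(\tau t^{2/3}/\mu^2).\tag{25}$$

*Step 3: energy balance.* Define $\theta_{i+1}=\theta_i+\langle u_i,\lambda^{i+1}-\lambda^i\rangle$, with value $0$ at the start of the first slot. Away from the centre of a slot,

$$\nabla_i^x=-\delta^2X_i/\tau^2+O(1/(\tau j)),\qquad\delta x_i=\delta X_i+O(\tau/n).$$

Telescoping $(\delta X_i)^2$ on the two sides of the centre gives

$$\sum_{i\ne j-1}\nabla_i^x\,\delta x_i=\tfrac12(1-\vartheta)^2-\tfrac12\vartheta^2+O(n/j+1/n).$$

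Also $-\sum x_i\delta x_i=\frac12\sum(\delta x_i)^2=O(\tau)$, and the $z$-coordinates contribute $O(\alpha^2\mu)=O(\mu^{-1/3})$.

The increment of $\theta_i$ over the slot is therefore within $\frac18$ of $\frac12-\vartheta=\pm\frac14$, and its partial increments are $O(1)$. In each slot, choose $\vartheta$ so that the increment opposes the current sign of $\theta_i$. Then $\theta_i=O(1)$ for all times $t\ge t_0$.

*Step 4: interpolation.* We verify (21) in the norm $\sqrt{2q}$, with the dual norm for the vectors $u_i$. On the coordinates $(x,z)$ these norms are equivalent to the standard one, with absolute constants. Consider a pair of indices with times $s<t$ and distance $d$.

Suppose that $s\ge t_0$ and $t-s\le t^{-1/3}$. By (24) and (25), $u$ varies by $O(d/(\alpha\mu^2))$ between the two indices. The path of $(x,z)$ between them has length $O(d)$. Summing the definition of $\theta_i$ along this path gives (21) with constant $O(\mu^{-4/3})$.

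Suppose that $s\ge t_0$ and $t-s>t^{-1/3}$. Then $d\ge c\alpha t^{1/3}\ge c\mu^{1/3}$. By (25), both vectors $u$ are $O(\mu^{-1/3}d)$, and both values $\theta$ are $O(1)$. So (21) holds with constant $O(\mu^{-1/3})$. Fix $\mu$ so that both constants are below $\eta_0$.

Suppose now that $s<t_0$. For large $t$ we have $d\ge c\alpha t^{2/3}$, while both vectors $u$ are $O_\mu(t^{1/3})$ and both values $\theta$ are $O_\mu(1)$. Hence (21) holds for $t\ge t_1$, for some $t_1=t_1(\mu)$. For $t\le t_1$, the two left sides of (21) are $O_\mu(t-s)$ and $O_\mu((t-s)^2)$, and they vanish if $t\le\frac12$.

The coordinate $w$ separates these remaining pairs. Put $\omega_0=1/(2t_1)$, and let $w_i$ follow (4) for the function $\frac12\omega_0^2w^2$ from $w_0=B$. Induction in (6) shows that, up to time $t_1$,

$$\tfrac34B\le w_i\le B,\qquad\frac18\le\frac{w_i-w_{i+1}}{\tau^2\omega_0^2B(i+1)}\le1 .$$

So $d\ge B\omega_0^3(t-s)/32$ when $\frac12\le t\le t_1$. A large constant $B$ completes the verification of (21).

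*Step 5: conclusion.* Let $\theta$ be the Whitney extension. Then $\varphi=q+\theta$ is strongly convex with modulus $\omega_0^2/2$, and its gradient is Lipschitz with constant $\frac32\omega_3^2<4$. By construction $\nabla_i=\nabla g_\tau(\lambda^i)$, so the prescribed points are the iterates.

Since $\|\nabla_0\|=\omega_0^2B$, the minimizer is within $2B$ of $\lambda^0$. For times beyond a constant $t_2$, strong convexity gives $g_\tau(\lambda^i)-g^*_\tau\ge\frac14\omega_0^2(\|z_i\|-2B)^2\ge ct^{4/3}$. ∎

### B. Proof of Theorem 3

The scheme acts separately on the terms of a separable sum. In the ninth coordinate $y$, use the Huber function with curvature $1$ and slope $\epsilon/8$, started at $y=\frac12$. While its derivative is constant, (6) gives $|\Delta_i|\le(i+1)h\epsilon/8$. Therefore $y_i\ge\frac38$, and the error is at least $\epsilon/32$, for all $i\le(h\epsilon)^{-1/2}$. The other coordinates depend on $h$.

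*Case $h<\epsilon^{5/3}$.* The Huber term alone suffices, with $\lambda_1^0<0$.

*Case $\epsilon^{5/3}\le h\le\epsilon$.* Put $\tau=\epsilon^{5/6}/2$, and use $h\,g_\tau(\tau\lambda/h)$ on the first eight coordinates. Up to the factor $h/\tau$, its iterates with stepsize $h$ are those of Lemma 6. Its kink has size $1$, its smooth part has constant $4\tau^2/h\le1$, and its initial distance is at most $2Bh/\tau\le\frac12$.

For $(h\epsilon)^{-1/2}\le i\le\epsilon^{-4/3}$ we have $t_2\le\frac12\epsilon^{-1/6}\le i\tau\le\tau^{-3/5}$. The error is therefore at least

$$c\,h(i\tau)^{4/3}\ge c'h^{1/3}\epsilon^{4/9}\ge c'\epsilon .$$

*Case $\epsilon<h\le1$.* In the first coordinate use $\max(x,0)-x/2=|x|/2$, started at $h/16$. Induction in (4) gives $x_i=(-1)^ih\chi_i/2$, where

$$\chi_0=\tfrac18,\qquad\chi_{i+1}=\frac{(i+1)(1-\chi_i)+(2i+3)/4}{i+3},\qquad\tfrac12\le\chi_i\le1-\frac3{4(i+1)}\quad(i\ge1).$$

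The error is always at least $h/32\ge\epsilon/32$. ∎

**Remark.** The sum of $|x|/2$ and the Huber term satisfies strict complementarity with $\rho=\frac12$. For every $h\le1$, its error stays at least $\epsilon/32$ up to iteration $1/\epsilon$. So Theorem 2 is also sharp. On the same function, the subgradient method with constant stepsize $h$, started at $(x,y)=(h/4,\frac12)$, needs $\Omega(1/\epsilon^2)$ iterations. Its $x$-coordinate alternates between $\pm h/4$, while $y$ moves by only $h\epsilon/8$ per step.

## VII. Conclusion

Polyhedral kinks in the dual function do not reduce improved dual decomposition to subgradient speed. On the class (7), the exact worst case is $\epsilon^{-4/3}$ iterations. For strong symmetric crosstalkers, the $O(1/\epsilon)$ bound of the smoothed convex theory is retained, with a stepsize of the same order as in [4] and without interleaving.

The results have three limits. They concern the recursion without projections. The constants depend on the slope set, and we have not estimated them. Finally, the function in Theorem 3 belongs to the class (7), but we do not claim that it is the dual function of a physical DSL channel.
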